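\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\def\R{{\mathbb{R}}}
\def\F{{\mathbb{F}}}
\def\E{{\mathbb{E}}}
\def\pr{{\rm Pr}}
\def\var{{\rm Var}}
\def\rad{{\rm rad}}
\def\cR{{\mathcal R}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{open}{Open problem}

\title{When is a robustly embeddable relation a union of exact ones?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a relation \emph{exact} if it has a Euclidean distance embedding with threshold zero. We ask how robust an ordinary distance embedding must be to force a relation to be a union of a few exact ones, and we find a sharp transition at robustness $\delta=2$. On $n$ entities, the worst-case number of exact relations needed is $\Theta(\min(\log n,\,1+1/(\delta-2)))$ for all $\delta\geq 2$, while for each $\delta<2$ it exceeds every power of $\log n$. As a consequence, a relation with robustness $\delta>2$ can be embedded in a dimension that depends only on $\delta$.
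\end{abstract}

\section{Introduction}

A common way to store a relation in a vector space is to give each entity two vectors, one for its role as a subject and one for its role as an object, so that
$$ \mbox{$u$ is related to $v$} \ \ \Longleftrightarrow \ \ \phi_{out}(u) \approx \phi_{in}(v). $$
The structured embeddings of Bordes et al.~\cite{BWCB11} are of this kind. Bhattacharjee and Dasgupta~\cite{BD20} formalized the scheme as a \emph{distance embedding} of a directed graph, in which $\approx$ means being within some distance $t$. They called the embedding \emph{$\delta$-robust} if all unrelated pairs are at squared distance at least $(1+\delta)t^2$, and showed that this parameter controls both dimension and precision.

Their results mostly concern small $\delta$. At the other end of the scale are the relations for which $\approx$ can be replaced by equality. These \emph{exact} relations are easy to interpret, because they match an attribute of the subject with an attribute of the object: for example, the country in which $u$ was born is the country that contains $v$. A union of a few exact relations is almost as simple. It holds when at least one of a few such matches occurs.

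It is natural to hope that a sufficiently robust embedding always has a discrete explanation of this type. This leads to three questions.
\begin{enumerate}
\item How much robustness forces a relation to be a union of a bounded number of exact relations, regardless of the number of entities and the dimension of the embedding?
\item How many exact relations are then needed?
\item What happens at the critical level of robustness, and just below it?
\end{enumerate}
The critical level turns out to be $\delta=2$, where unrelated pairs are $\sqrt3$ times as far apart as the threshold.

\subsection{Related work}

The general consequence of robustness obtained in \cite{BD20} is a logarithmic bound on dimension.

\begin{thm}[\cite{BD20}]
Let $0<\delta\leq 1$. A directed graph on $n$ nodes with a $\delta$-robust distance embedding has a $(\delta/2)$-robust one in dimension $O(\delta^{-2}\log n)$.
\label{thm:jl}
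\end{thm}

Whether a dependence on $n$ is needed, when the new embedding need not be robust, is a version of the question of margin versus sign rank~\cite{LMSS07}. Bounds free of $n$ are known for particular families, such as bounded-degree graphs~\cite{AFR85} and hypercubes~\cite{GHIS25}. For \emph{partial} relations, in which pairs that fall inside the gap are left unspecified, no amount of robustness bounds the dimension~\cite{HHM23}. Our arguments depend on every pair being either an edge or a non-edge.

The adjacency matrices of exact relations are known as \emph{blocky} matrices~\cite{HHH23}, and covers by them have a long history in complexity theory~\cite{PR94}; see \cite{HMRSS26} for an account. The closest structural results concern the factorization norm $\gamma_2(M)$, the least value of $\max_{u,v}\|a_u\|\|b_v\|$ over factorizations $M_{uv}=a_u\cdot b_v$. Tomon~\cite{T25} showed that graphs of bounded $\gamma_2$ norm without large bicliques have bounded degeneracy. The conjecture of \cite{HHH23} that Boolean matrices of bounded norm decompose into boundedly many blocky matrices has since been settled, and the following quantitative form is known.

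\begin{thm}[\cite{C26}; see also the references there]
A Boolean matrix $M$ with $\gamma_2(M)\leq\gamma$ is a signed sum of $2^{O(\gamma^4)}$ blocky matrices.
\label{thm:idempotent}
\end{thm}

Here the dot products must equal $0$ or $1$ exactly. A robust embedding supplies only inequalities, and this makes a real difference: hypercubes are $2$-robust, yet they cannot be described by a bounded number of equality tests~\cite{HHH23,HWZ22}. We show that no family with this defect has robustness larger than $2$. Our proof does not use Theorem~\ref{thm:idempotent}, and it produces a union, with no cancellation.

Two older ideas are important in what follows. The ratio $3$ comes from Ball's Markov type inequality~\cite{B92}, which Linial, Magen and Naor~\cite{LMN02} applied to embeddings of graphs of large girth. To handle dense graphs we use distributions that every neighborhood either contains or almost misses. These are modeled on the good sets of Malliaris and Shelah~\cite{MS14}.

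\subsection{Overview of results}

Let $k(n,\delta)$ be the number of exact relations needed, in the worst case, to cover a $\delta$-robust relation on at most $n$ entities. Logarithms are to base $2$, and $n\geq2$ throughout. For $\delta\geq2$, write
$$ \Lambda(n,\delta)=\min\Big(\log n,\ 1+\frac1{\delta-2}\Big), \qquad \mbox{with } \Lambda(n,2)=\log n. $$
We show that $k(n,\delta)=\Theta(\Lambda(n,\delta))$, uniformly in $n$ and $\delta\geq2$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). For each $\delta<2$, we show that $k(n,\delta)\geq\frac14\, 2^{(\log n)^{c}}$ for some $c=c(\delta)>0$ (Theorem~\ref{thm:below}). Thus the growth is bounded above the threshold, logarithmic at it, and faster than polylogarithmic below it.

For $\delta>2$ it follows that the embedding dimension, the sign rank and the $\gamma_2$ norm are all at most polynomial in $2+1/(\delta-2)$ (Corollary~\ref{cor:dimension}). For the $\gamma_2$ norm, the threshold $2$ is again sharp.

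The upper bound is the main result. Section~\ref{sec:geometry} uses three-step random walks to split the edges into $O(\Lambda)$ bundles per node, each of which fits in a ball of radius bounded away from $t$. Section~\ref{sec:tags} converts this saving in radius into a cover, at a further cost of only a constant factor. The constant is very large, and we have not tried to optimize it.

\section{Exact embeddings}

Directed graphs may have self-loops. The first two notions below are from \cite{BD20}.

\begin{defn}
A \emph{distance embedding} of $G=(V,E)$ consists of maps $\phi_{out},\phi_{in}:V\to\R^d$ and a number $t\geq0$ such that $E=\{(u,v):\|\phi_{out}(u)-\phi_{in}(v)\|\leq t\}$. It is \emph{$\delta$-robust} if moreover $\|\phi_{out}(u)-\phi_{in}(v)\|^2\geq(1+\delta)t^2$ for all $(u,v)\notin E$.

A relation is \emph{exact} if it has a distance embedding with $t=0$. Let $k(G)$ be the least number of exact relations on $V$ whose union is $E$.
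\end{defn}

We will view $G$ as a bipartite graph, with a left copy of $V$ placed by $\phi_{out}$ and a right copy placed by $\phi_{in}$. Every bipartite graph with $n$ vertices on each side arises in this way. Exact relations correspond to vertex-disjoint unions of bicliques.

A union of $k\geq2$ exact relations is $1/(k-1)$-robust. To see this, replace the distinct points of each exact embedding by orthonormal vectors, and concatenate. Non-edges then have squared length $2k$, and edges at most $2(k-1)$.

In the other direction, if $\delta>8$ then the triangle inequality makes the two ends of every three-edge path adjacent, and so $G$ is exact.

Between $2$ and $8$ there is more variety, and the graphs need not be sparse. For instance, take orthonormal vectors $e_1,\ldots,e_m,f_1,\ldots,f_m$. Put left vertices at $e_i/\sqrt2$ and $(1+1/\sqrt2)f_i$, and right vertices at $f_i/\sqrt2$ and $(1+1/\sqrt2)e_i$. With $t=1$, this is a $(1+\sqrt2)$-robust embedding of $K_{m,m}$ with a leaf attached to each vertex. The graph is dense, and no two of its vertices have the same neighborhood.

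It is convenient to describe covers by tags.

\begin{defn}
A relation is \emph{$(p,q)$-tagged} if there are sets $S_{out}(u)$ of size at most $p$ and sets $S_{in}(v)$ of size at most $q$ such that $u$ is related to $v$ if and only if $S_{out}(u)\cap S_{in}(v)\neq\emptyset$.
\end{defn}

Such a relation is a union of $pq$ exact ones, each of the form ``the $i$th tag of $u$ equals the $j$th tag of $v$.''

\begin{thm}
There is an absolute constant $C$ with the following property. If $G=(V,E)$ has $n$ nodes and a $\delta$-robust distance embedding with $\delta\geq2$, and $\Lambda=\Lambda(n,\delta)$, then $E$ is the union of a $(C\Lambda,C)$-tagged relation and a $(C,C\Lambda)$-tagged relation. In particular, $k(G)=O(\Lambda)$.
\label{thm:main}
\end{thm}

The proof occupies the next two sections. Because only one side of each relation needs many tags, we also get polynomial bounds on dimension.

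\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, $G$ has a distance embedding into the unit sphere in dimension $(1+\Lambda)^{O(1)}$. The sign rank and the $\gamma_2$ norm of its adjacency matrix are also at most $(1+\Lambda)^{O(1)}$. For $\delta>2$, these quantities are thus bounded independently of $n$.
\label{cor:dimension}
\end{cor}

The short derivation is in the appendix. Unlike the embedding of Theorem~\ref{thm:jl}, this one is not claimed to be robust.

\begin{open}
Do all $2$-robust relations embed in a fixed dimension? Hypercubes do~\cite{GHIS25}.
\end{open}

\section{The geometry of robust embeddings}
\label{sec:geometry}

Fix a graph and an embedding as in Theorem~\ref{thm:main}. The cases $t=0$ and $E=\emptyset$ are trivial, so we exclude them and rescale to $t=1$. Replacing $\delta$ by $\min(\delta,3)$ changes $\Lambda$ by a factor of at most $2$, so assume $2\leq\delta\leq3$.

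In the bipartite graph, discard isolated vertices, and keep just one vertex from each class of vertices with the same neighborhood. At the end, isolated vertices get no tags and the other discarded vertices copy the tags of their representatives. Call the remaining sides $X$ and $Y$. We use the same symbol for a vertex and its position, so
$$ \|x-y\|^2\leq1 \ \mbox{ on edges}, \qquad \|x-y\|^2\geq1+\delta\geq3 \ \mbox{ on non-edges}. $$

\subsection{Common neighborhoods}

Sets of vertices will always lie within one side. For a nonempty set $A$, let $N(A)$ be the set of vertices adjacent to \emph{all} of $A$. We say that $A$ and $B$ are \emph{joined} if $B\subseteq N(A)$. A set is \emph{closed} if it is nonempty and has the form $N(B)$ with $B$ nonempty. A nonempty intersection of closed sets is closed, and if $A$ is closed then so is $N(A)$.

Let $\rad(A)$ be the radius of the smallest ball containing $A$. Its center $c$ is a convex combination of points of $A$ on its boundary. Averaging over these points gives, for every $z$,
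\begin{equation}
\max_{a\in A}\|a-z\|^2\ \geq\ \rad(A)^2+\|c-z\|^2 .
\label{eq:ball}
\end{equation}
A closed set $A$ lies in a unit ball, so its \emph{height} $h(A)=\lfloor16\,\rad(A)^2\rfloor$ belongs to $\{0,1,\ldots,16\}$.

\begin{lemma}
(a) If $u\neq u'$ are on the same side, then $N(u)\cap N(u')$ lies in a ball of squared radius $7/8$.

(b) If $A\subsetneq A'$ are closed, then $h(A)<h(A')$.
\label{lem:closed}
\end{lemma}

\begin{proof}
(a) Some vertex is adjacent to exactly one of $u,u'$, so $\|u-u'\|\geq\sqrt3-1$. Any common neighbor $v$ then satisfies
$$ \Big\|v-\frac{u+u'}2\Big\|^2=\frac{\|v-u\|^2+\|v-u'\|^2}2-\frac{\|u-u'\|^2}4\leq\frac{\sqrt3}2<\frac78 . $$

(b) Let the smallest balls around $A,A'$ have centers $c,c'$ and radii $r,r'$, and put $\Delta=r'^2-r^2$. Pick $u\in A'\setminus A$. Since $A$ is closed, some $v\in N(A)$ is not adjacent to $u$. Applying (\ref{eq:ball}) with $z=c'$ and with $z=v$ gives $\|c-c'\|^2\leq\Delta$ and $\|c-v\|^2\leq1-r^2$. Hence
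$$ \sqrt3\leq\|u-v\|\leq r'+\sqrt\Delta+\sqrt{1-r^2}\leq\sqrt\Delta+\sqrt{2(1+\Delta)} . $$
The right-hand side is below $1.71$ when $\Delta\leq1/16$. So $\Delta>1/16$.
\end{proof}

\subsection{Three-step walks}

Consider a finite bipartite graph and a distribution on its edges. Draw an edge $(a,b)$. Then, independently, draw $a'$ from the conditional law of the left endpoint given $b$, and $b'$ from the conditional law of the right endpoint given $a$. We call $b',a,b,a'$ the \emph{walk} of the distribution. Note that $a'$ has the same law as $a$, and $b'$ the same law as $b$.

The variance of a random vector is its expected squared distance from its mean. It is at most the squared radius of any ball containing the support. The next lemma refines the three-step case of Ball's inequality.

\begin{lemma}
For any Euclidean positions $p_a,p_b$ of the nodes,
$$ \E\|p_{a'}-p_{b'}\|^2\ \leq\ \E\|p_a-p_b\|^2+\E\,\var(p_a\mid b)+\E\,\var(p_b\mid a). $$
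If the edges in the support have length at most $1$, and each connected component of the support has Euclidean diameter at most $R$, where $R\geq1$, then the right-hand side is at most $3-1/(2R^2)$.
\label{lem:walk}
\end{lemma}

\begin{proof}
Work in the space of vector-valued functions of $(a,b)$, with norm $\|f\|_2^2=\E\|f\|^2$. Let $P$ and $Q$ be conditional expectation given $a$ and given $b$, respectively, and let $w=p_a-p_b$.

Given $(a,b)$, the vectors $p_{a'}$ and $p_{b'}$ are independent, with means $p_b+Qw$ and $p_a-Pw$. Therefore
$$ \E\|p_{a'}-p_{b'}\|^2=\|(P+Q-I)w\|_2^2+\E\,\var(p_a\mid b)+\E\,\var(p_b\mid a). $$
As $P$ and $Q$ are orthogonal projections, the self-adjoint operator $P+Q-I$ has spectrum in $[-1,1]$. This gives the first claim.

With $s=\|w\|_2^2\leq1$, the right-hand side in the statement equals $3s-\|Pw\|_2^2-\|Qw\|_2^2$. Choose a node in each component, and let $o$ be the position of the chosen node in the component of $(a,b)$. Then $o$ is determined by $a$, and also by $b$. So
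$$ s=\E[w\cdot(p_a-o)]-\E[w\cdot(p_b-o)]\leq R\,(\|Pw\|_2+\|Qw\|_2). $$
The right-hand side in the statement is thus at most $3s-s^2/(2R^2)$, which is increasing in $s\in[0,1]$.
\end{proof}

To arrange for small components we use the following standard result. It combines the ball-carving partition of Charikar et al.\ with the Johnson--Lindenstrauss lemma.

\begin{thm}[\cite{CCGGP98,JL84}]
For any $m\geq2$ points in Euclidean space and any $R>0$, there is a random partition of the points into parts of diameter at most $R$ that separates each pair $p,q$ with probability $O(\sqrt{\log m}\cdot\|p-q\|/R)$.
\label{thm:partition}
\end{thm}

Fix $R\geq1$ with $R=O(\sqrt{\log n})$ such that this partition of $X\cup Y$ cuts each edge with probability at most $1/2$. Set
$$ \epsilon=\delta-2+\frac1{2R^2}, \qquad\mbox{so that}\quad \frac1\epsilon=O(\Lambda). $$

\subsection{Splitting neighborhoods}

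Lemma~\ref{lem:walk} concerns a random edge. Duality lets us pass to statements about every edge.

\begin{lemma}
Give each node of a finite graph a finite nonempty set of \emph{options}, each of which \emph{handles} some of the edges at that node. Suppose that for every distribution $\mu$ on the edges,
$$ \sum_u\ \max_{\mbox{\scriptsize\rm options $S$ of $u$}}\ \mu(\mbox{\rm edges handled by $S$})\ \geq\ \gamma . $$
Then each node $u$ has a distribution $\pi_u$ on its options such that every edge has an endpoint $u$ at which a draw from $\pi_u$ handles it with probability at least $\gamma/2$.
\label{lem:minimax}
\end{lemma}

\begin{proof}
One player picks an option at every node, and the other picks an edge. The payoff is the number of endpoints at which the edge is handled. By the minimax theorem, the first player has a mixed strategy with expected payoff at least $\gamma$ against every edge. Take the $\pi_u$ to be its marginals.
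\end{proof}

Let $\kappa=2^{-10}$. Call a set of points \emph{narrow} if it lies in a ball of squared radius $1-\kappa$.

\begin{lemma}
Each edge can be assigned to one of its endpoints so that, for every vertex $u$, the set $T(u)$ of other endpoints of the edges assigned to $u$ is a union of at most $1+240/\epsilon$ narrow sets.
\label{lem:split}
\end{lemma}

\begin{proof}
Let the options of $u$ be the sets $S\subseteq N(u)$ that lie in a ball of squared radius $7/8$. Option $S$ handles the edges from $u$ to $S$. We check the hypothesis of Lemma~\ref{lem:minimax}.

Given $\mu$, some partition into parts of diameter at most $R$ leaves at least half the mass uncut. Let $\mu'\leq2\mu$ be $\mu$ conditioned on the uncut edges, and let $y',x,y,x'$ be its walk. By Lemma~\ref{lem:walk},
$$ (1+\delta)\,\pr(\mbox{$x',y'$ not adjacent})\ \leq\ 3-\frac1{2R^2}, $$
so $x'$ and $y'$ are adjacent with probability at least $\epsilon/(1+\delta)\geq\epsilon/4$.

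Let $q(u)$ be the largest probability of an option of $u$ under $\mu'(\cdot\mid u)$. Singletons are options, so $\pr(x'=x)\leq\E\,q(y)$. If $x'\neq x$, then $N(x)\cap N(x')$ is an option of $x$ by Lemma~\ref{lem:closed}(a). So, given $(x,y,x')$ with $x'\neq x$, the vertex $y'$ is adjacent to $x'$ with probability at most $q(x)$. It follows that $\E\,q(x)+\E\,q(y)\geq\epsilon/4$. The left-hand side is the sum in Lemma~\ref{lem:minimax} for $\mu'$, so that lemma applies with $\gamma=\epsilon/8$.

Assign each edge to the endpoint that the lemma provides. Then each $v\in T(u)$ belongs to a draw from $\pi_u$ with probability at least $\epsilon/16$.

The points $v\in T(u)$ with $\|v-u\|^2\leq15/16$ form one narrow set. Among the remaining points, take a maximal subset $W$ whose pairwise squared distances exceed $15/8$. If an option contains $m\geq2$ points $w_i$ of $W$, with average $\bar w$, then
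$$ \frac{15}8\,m(m-1)<\sum_{i,j}\|w_i-w_j\|^2=2m\sum_i\|w_i-\bar w\|^2\leq\frac{14}8\,m^2, $$
and so $m<15$. Taking expectations under $\pi_u$ gives $|W|\,\epsilon/16\leq15$.

Every remaining point $v$ has $\|v-w\|^2\leq15/8$ for some $w\in W$. With $\lambda=1/32$,
\begin{align*}
\|v-((1-\lambda)u+\lambda w)\|^2
&=(1-\lambda)\|v-u\|^2+\lambda\|v-w\|^2-\lambda(1-\lambda)\|u-w\|^2\\
&\leq(1-\lambda)+\tfrac{15}8\lambda-\tfrac{15}{16}\lambda(1-\lambda)
\ \leq\ 1-\tfrac{\lambda}{16}+\lambda^2\ =\ 1-\kappa .
\end{align*}
Thus one narrow set for each $w\in W$ suffices.
\end{proof}

\section{From narrow sets to tags}
\label{sec:tags}

It remains to show that a narrow bundle of edges costs only a constant number of tags. The two endpoints of an edge will each grow a set around themselves, keeping the two sets joined, until one endpoint can name the other's set. Lemma~\ref{lem:closed}(b) bounds the number of growth steps. The work lies in bounding the number of choices at each step.

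\subsection{Irreducible sets}

We will only use sets that behave like single vertices in the walk argument. Let $\theta=2^{-20}$.

\begin{defn}
A closed set $A$ is \emph{irreducible} if there is a probability distribution $\alpha_A$ on $A$ such that, for every vertex $v$ on the other side,
$$ A\not\subseteq N(v)\ \Longrightarrow\ \alpha_A(N(v))\leq\theta\,h(A). $$
We fix one such distribution, and write $p_A$ for its mean and $\sigma_A^2$ for its variance.
\end{defn}

For a vertex $u$, the closed set $\bar u=N(N(u))$ contains $u$ and satisfies $N(\bar u)=N(u)$. So distinct vertices give distinct sets, and adjacent vertices give joined sets. The point mass at $u$ shows that $\bar u$ is irreducible. We take this to be $\alpha_{\bar u}$, so that $p_{\bar u}=u$.

If $A$ and $B$ are irreducible and joined, then averaging the squared edge length over $\alpha_A\times\alpha_B$ gives
\begin{equation}
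\|p_A-p_B\|^2+\sigma_A^2+\sigma_B^2\leq1 .
\label{eq:joined}
\end{equation}

\begin{lemma}
A closed set $A$ has at most $\theta^{-h(A)}$ inclusion-maximal irreducible subsets.
\label{lem:components}
\end{lemma}

\begin{proof}
We use induction on $h(A)$. If $h(A)=0$, then $A$ has no proper closed subset. In this case, and also when $A$ is irreducible, the count is at most $1$.

Otherwise, the minimax theorem gives a random vertex $v$, always satisfying $A\not\subseteq N(v)$, such that each $u\in A$ is adjacent to $v$ with probability greater than $\theta h(A)$. Let $Z$ be a maximal irreducible subset of $A$. Then $h(Z)\leq h(A)-1$, and
$$ \theta h(A)\ <\ \E\,\alpha_Z(N(v))\ \leq\ \pr(Z\subseteq N(v))+\theta\,(h(A)-1). $$
So $Z\subseteq N(v)$ with probability greater than $\theta$. For some $v$, therefore, $A\cap N(v)$ contains at least a $\theta$ fraction of the sets $Z$. They remain maximal in $A\cap N(v)$, which is closed and has smaller height.
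\end{proof}

\subsection{Advancing an edge}

\begin{defn}
A \emph{labeled graph} is a finite bipartite graph in which each left node $a$ has an irreducible label $[a]\subseteq X$, each right node has an irreducible label contained in $Y$, and adjacent nodes have joined labels. Labels may repeat. The graph is \emph{narrow} if, for all nodes $a$ on one of its sides, the set $\{p_{[b]}:\mbox{$b$ adjacent to $a$}\}$ is narrow.

For an edge with endpoints $a$ and $b$, in either order, an irreducible set $Z$ \emph{advances the edge at $a$} if
$$ Z=[b] \qquad\mbox{or}\qquad [a]\subsetneq Z\subseteq N([b]). $$
\end{defn}

In the first case $Z$ names the other endpoint's set. In the second it enlarges $[a]$ while staying joined to $[b]$.

\begin{lemma}
There is an absolute constant $K$ such that, in any narrow labeled graph, each node can be given a list of at most $K$ irreducible sets with the following property: every edge is advanced at one of its endpoints by a set on that endpoint's list.
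\label{lem:advance}
\end{lemma}

\begin{proof}
Let the options of a node be all the irreducible sets, with $Z$ handling the edges that it advances at that node. Fix a distribution $\mu$ on the edges. The first three steps verify the hypothesis of Lemma~\ref{lem:minimax}, and the fourth extracts the lists.

\medskip\noindent\emph{Step 1: reweighting $\mu$.}
Choose a closed set $C_a\subseteq N([a])$ for every node $a$, on both sides, so as to maximize
$$ \Phi=\sum_{\mbox{\scriptsize edges }ab}\mu(ab)\ \theta^{\,h(C_a)+h(C_b)}\ \mathbf 1\big([b]\subseteq C_a\mbox{ and }[a]\subseteq C_b\big). $$
The choice $C_a=N([a])$ shows that $\Phi\geq\theta^{32}$. Dividing the summands by $\Phi$ gives a distribution $\nu$ on the edges, with $\nu\leq\theta^{-32}\mu$. Through Step 3, we consider only nodes and edges of positive $\nu$-mass.

Let $a$ be a node on either side, and let $v$ be a vertex on the side opposite to $C_a$ with $C_a\not\subseteq N(v)$. We claim that
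\begin{equation}
\nu\big([b]\subseteq N(v)\ \big|\ a\big)\leq\theta .
\label{eq:generic}
\end{equation}
If not, then $C_a\cap N(v)$ is nonempty, so it is a closed set of smaller height than $C_a$. Substitute it for $C_a$. More than a $\theta$ fraction of the contribution of the edges at $a$ survives, and what survives is multiplied by at least $1/\theta$. All other terms are unchanged, contradicting maximality.

Define the distribution $\beta_a=\sum_b\nu(b\mid a)\,\alpha_{[b]}$ on $C_a$. By (\ref{eq:generic}) and the irreducibility of the labels,
\begin{equation}
C_a\not\subseteq N(v)\ \Longrightarrow\ \beta_a(N(v))\ \leq\ \theta+\theta\max_{b:\,\nu(b|a)>0}h([b])\ \leq\ 17\theta .
\label{eq:beta}
\end{equation}
This shows that $C_a$ is irreducible. Indeed, either it equals one of the labels $[b]$ in the maximum, or all those labels have height at most $h(C_a)-1$, in which case $\beta_a$ is a witness.

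\medskip\noindent\emph{Step 2: the sets $C_a$ and $C_b$ are often joined.}
Let $b',a,b,a'$ be the walk of $\nu$, with $a$ on the left. Draw $x$ from $\alpha_{[a']}$ and $y$ from $\alpha_{[b']}$, independently. Apply Lemma~\ref{lem:walk} with each node placed at the mean of its label:
\begin{align*}
\E\|x-y\|^2
&=\E\|p_{[a']}-p_{[b']}\|^2+\E\big(\sigma^2_{[a]}+\sigma^2_{[b]}\big)\\
&\leq\E\big(\|p_{[a]}-p_{[b]}\|^2+\sigma^2_{[a]}+\sigma^2_{[b]}\big)+\E\,\var(p_{[a]}\mid b)+\E\,\var(p_{[b]}\mid a).
\end{align*}
Each of these three terms is at most $1$, by (\ref{eq:joined}). Since the graph is narrow, one of the last two is at most $1-\kappa$. So $\E\|x-y\|^2\leq3-\kappa$, and hence $x,y$ are adjacent with probability at least $\kappa/3$.

Given $(a,b)$, the vertices $x$ and $y$ are independent, with laws $\beta_b$ and $\beta_a$. Suppose that $C_a$ and $C_b$ are not joined, and pick $y_0\in C_a$ with $C_b\not\subseteq N(y_0)$. By (\ref{eq:beta}), $x$ is adjacent to $y_0$ with probability at most $17\theta$. When it is not, we have $C_a\not\subseteq N(x)$, and then $y$ is adjacent to $x$ with probability at most $17\theta$. Consequently,
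$$ \nu(\mbox{$C_a$ and $C_b$ are joined})\ \geq\ \kappa/3-34\theta\ \geq\ \kappa/4 . $$

\medskip\noindent\emph{Step 3: a few options handle these edges.}
At a left node $a$, select the maximal irreducible subsets of the closed set $N(C_a)$. By Lemma~\ref{lem:components} there are at most $\theta^{-16}$ of them. At a right node $b$, select just $C_b$.

Take an edge $ab$ for which $C_a$ and $C_b$ are joined. Then $C_b$ is an irreducible subset of $N(C_a)$, so it lies in some $Z$ selected at $a$, and
$$ [a]\subseteq C_b\subseteq Z\subseteq N(C_a)\subseteq N([b]). $$
If $Z\neq[a]$, then $Z$ advances the edge at $a$. If $Z=[a]$, then $C_b=[a]$, and $C_b$ advances the edge at $b$.

These edges have $\mu$-mass at least $\theta^{32}\kappa/4$, and they are handled using at most $\theta^{-16}$ options per node. So Lemma~\ref{lem:minimax} applies with $\gamma=\theta^{48}\kappa/4$, and yields distributions $\pi_a$.

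\medskip\noindent\emph{Step 4: forming the lists.}
For a node $a$ and a closed set $A$, let $\mathcal Z_a(A)$ be the family of irreducible sets $Z$ with $[a]\subsetneq Z\subseteq A$. Every edge has an endpoint $a$, with other endpoint $b$, for which
$$ \pi_a(\{[b]\})\geq\gamma/4 \qquad\mbox{or}\qquad \pi_a\big(\mathcal Z_a(N([b]))\big)\geq\gamma/4 . $$
For the first case, put on the list of $a$ the at most $4/\gamma$ sets of $\pi_a$-mass at least $\gamma/4$.

For the second, observe that the system $\{\mathcal Z_a(A):A\mbox{ closed}\}$ has VC dimension at most $17$. If it shatters $Z_1,\ldots,Z_m$, then for each $j$ some closed set $A_j$ contains $Z_j,\ldots,Z_m$ and none of $Z_1,\ldots,Z_{j-1}$. The sets $A_1\cap\cdots\cap A_j$ form a strictly decreasing chain of $m$ closed sets, so $m\leq17$ by Lemma~\ref{lem:closed}(b).

The $\epsilon$-net theorem~\cite{HW87} states that in a set system of VC dimension $d$, under any distribution, some $O((d/\eta)\log(d/\eta))$ elements meet every member of mass at least $\eta$. Apply it to $\pi_a$ with $\eta=\gamma/4$, and add the resulting sets to the list of $a$.
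\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $F$ be the set of edges that Lemma~\ref{lem:split} assigns to their left endpoints. We construct an $(O(\Lambda),O(1))$-tagged relation that contains $F$ and is contained in $E$. The remaining edges are treated symmetrically.

We apply Lemma~\ref{lem:advance} to three labeled graphs.
\begin{itemize}
\item $H_0$ has a right node for each $y\in Y$, labeled $\bar y$. For each $x\in X$, and each of the $O(\Lambda)$ narrow sets $S$ making up $T(x)$, it has a left node labeled $\bar x$ and adjacent to the members of $S$. It is narrow because $p_{\bar y}=y$.
\item $H_X$ has one node for each irreducible set, labeled by that set. Nodes $A\subseteq X$ and $B\subseteq Y$ are adjacent if they are joined and $|A|\geq2$. For such $A$, the means $p_B$ lie in the convex hull of $N(A)$, so $H_X$ is narrow by Lemma~\ref{lem:closed}(a).
\item $H_Y$ is defined likewise, with the condition $|B|\geq2$ in place of $|A|\geq2$.
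\end{itemize}
For a vertex $u$, let $L_0(u)$ be the union of the lists of its nodes in $H_0$. This has size $O(\Lambda)$ for $u\in X$, and at most $K$ for $u\in Y$. For an irreducible set $A$, let $L(A)$ be the union of its lists in $H_X$ and $H_Y$. Define
$$ \cR_0(u)=\{\bar u\},\qquad \cR_1(u)=\{\bar u\}\cup L_0(u),\qquad \cR_{i+1}(u)=\cR_i(u)\cup\bigcup_{A\in\cR_i(u)}L(A)\quad(i\geq1). $$
The tags of $u$ are the sets $Z\in\cR_{33}(u)$ for which $u\in Z$ or $u\in N(Z)$. There are at most $(1+|L_0(u)|)(1+2K)^{32}$ of them, as required.

If $x\in X$ and $y\in Y$ share a tag $Z$, then one of them is in $Z$ and the other is in $N(Z)$. So they are adjacent.

Conversely, let $(x,y)\in F$. We proceed in rounds. At the start of round $i$ we have joined irreducible sets $A\in\cR_{i-1}(x)$ and $B\in\cR_{i-1}(y)$, with $x\in A$ and $y\in B$. In round $1$ these are $\bar x$ and $\bar y$, the labels of an edge of $H_0$. In later rounds one of them will have at least two elements, so they form an edge of $H_X$ or $H_Y$.

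Either way, the edge is advanced by a set $Z$ on the list of one of its endpoints. Say this is the endpoint labeled $A$, so that $Z\in\cR_i(x)$; the other case is symmetric. If $Z=B$, then $B$ is a tag of both $x$ and $y$, and we stop. Otherwise $A\subsetneq Z\subseteq N(B)$, so $|Z|\geq2$, and we continue with $Z$ in place of $A$. Each replacement increases $h(A)+h(B)$, which lies between $0$ and $32$. So we stop by round $33$. \qed

\section{Lower bounds}

Both lower bounds use regular graphs without large bicliques, apart from stars. The estimate of $\gamma_2$ below is the trace norm argument of Cheung et al.~\cite{CHHNPS25}.

\begin{lemma}
Suppose that $G$, viewed as a bipartite graph, is $D$-regular, and that any two vertices on the same side have at most two common neighbors. Then $k(G)\geq D/2$, and the adjacency matrix $M$ has $\gamma_2(M)\geq\sqrt{D/3}$.
\label{lem:sparse}
\end{lemma}

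\begin{proof}
Let each side have $n$ vertices. Every biclique is a star or a four-cycle, so it has no more edges than vertices. An exact subrelation therefore covers at most $2n$ of the $Dn$ edges.

The singular values $s_i$ of $M$ satisfy $\sum s_i^2=nD$ and $\sum s_i^4\leq n(D^2+2D(D-1))\leq3nD^2$. H\"older's inequality gives $\sum s_i\geq(nD)^{3/2}/(3nD^2)^{1/2}=n\sqrt{D/3}$. Finally, the trace norm of a product is at most the product of the Frobenius norms, so $\sum s_i\leq n\,\gamma_2(M)$.
\end{proof}

\subsection{At and above the threshold}

\begin{thm}
For all $n\geq2$ and $\delta\geq2$, we have $k(n,\delta)=\Omega(\Lambda(n,\delta))$.
\label{thm:lower}
\end{thm}

\begin{proof}
We use the two middle layers of a hypercube. For $D\geq2$, let $m=2D-1$. The left vertices are the $(D-1)$-subsets $A$ of $\{1,\ldots,m\}$, the right vertices are the $D$-subsets $B$, and edges are given by inclusion. This graph is $D$-regular, has no four-cycle, and has at most $4^{D-1}$ vertices on each side.

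Place $B$ at its indicator vector, and $A$ at its indicator vector plus $(1/m,\ldots,1/m)$. Their squared distance is $|A\triangle B|-1/m$. Since $|A\triangle B|$ is $1$ on edges and at least $3$ on non-edges, the embedding has robustness
$$ \frac{3-1/m}{1-1/m}-1=2+\frac1{D-1}. $$
Now take $D=1+\lfloor\min(\frac12\log n,\,1/(\delta-2))\rfloor$ and apply Lemma~\ref{lem:sparse}. If this makes $D=1$, then $\Lambda\leq2$ and a single edge suffices.
\end{proof}

These graphs also have $\gamma_2$ norm $\Omega(\sqrt\Lambda)$. A signed sum of $k$ blocky matrices has norm at most $k$, so the threshold for boundedness stays at $2$ if unions are replaced by signed sums.

\subsection{Below the threshold}

For $\delta<2$ we use a coset graph of a Reed--Muller code. Such graphs are closely tied to the short code~\cite{BGHMRS15}, and their embeddings correspond to local testers~\cite{GVZ14}, which for this code were analyzed in \cite{BKSSZ10}. For sufficiently small $\delta$, growth of the kind below already follows from \cite{GHR25}. We need it to persist all the way up to $2$, and give a direct calculation.

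\begin{thm}
Let $0<\delta<2$, let $s$ be a positive integer with $2(3/4)^s\leq2-\delta$, and put $r=3s$. Then for all $n\geq2$,
$$ k(n,\delta)\ \geq\ \tfrac14\cdot2^{(\log n)^{1/r}} . $$
\label{thm:below}
\end{thm}

\begin{proof}
Let $m=\lfloor(\log n)^{1/r}\rfloor$, and let $W$ be the space of functions $\F_2^m\to\F_2$ of degree at most $r$. The vertices are the linear functionals $z:W\to\F_2$, placed on the left if $z(1)=0$ and on the right if $z(1)=1$. Each side has $2^{\dim W-1}\leq2^{m^r}\leq n$ vertices. For $p\in\F_2^m$, let $e_p$ be evaluation at $p$. Join $x$ to $y$ if $x+y=e_p$ for some $p$.

Any set of at most four distinct evaluations is linearly independent, since a product of three affine functions can isolate one point from three others. So the graph is $2^m$-regular. Also, a nonzero sum $e_p+e_q$ determines $\{p,q\}$, so two vertices have at most two common neighbors. Lemma~\ref{lem:sparse} gives $k(G)\geq2^{m-1}$.

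It remains to find the embedding. Let $f_1,\ldots,f_r$ be independent, uniformly random affine functions. For $z$ with $z(1)=1$, let
$$ Q_j(z)=\#\Big\{b\in\F_2^j:\ z\Big(\prod_{i\leq j}(f_i+b_i)\Big)=1\Big\}. $$
Each product at level $j$ is the sum of its two extensions at level $j+1$. Hence $1=Q_0\leq Q_1\leq\cdots\leq Q_r$.

Map each vertex $z$ to the $0/1$ vector of the values $z(f_1\cdots f_r)$, indexed by all $r$-tuples of affine functions. Since adding constants preserves the law of the $f_i$, we can rescale so that the squared distance between $x$ and $y$ is $\E\,Q_r(x+y)$. On edges this equals $1$.

For a non-edge, let $z=x+y$. On affine functions, $z$ agrees with some evaluation $e_p$. Let $j\in\{2,\ldots,r\}$ be the least degree of a function on which $z'=z+e_p$ is nonzero. Then
$$ \omega(f_1,\ldots,f_j)=z'(f_1\cdots f_j) $$
is a nonzero multilinear form on affine functions. By the minimality of $j$, it is unchanged when constants are added to its arguments. It is also alternating, because $f^2=f$. If $\omega(f_1,\ldots,f_j)=1$, then $z'$ is $1$ on all $2^j$ products at level $j$, while $e_p$ is $1$ on exactly one of them. In that event $Q_r\geq Q_j=2^j-1$.

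This event has probability at least $\prod_{i=1}^j(1-2^{-i})>1/4$. To see this, fix $g_1,\ldots,g_j$ with $\omega(g_1,\ldots,g_j)=1$. The linear map $f\mapsto\omega(f,\cdot,\ldots,\cdot)$ is nonzero on every nontrivial combination of the $g_i$, so it has rank at least $j$. Thus $\omega(f_1,\cdot,\ldots,\cdot)$ is a nonzero alternating form with probability at least $1-2^{-j}$, and the bound follows by induction.

If $j\geq4$, we get $\E\,Q_r\geq15/4$. If $j\leq3$, we use the fact that $Q_r$ is symmetric in the $f_i$. It is therefore at least $3$ whenever $\omega$ equals $1$ on any one of $s$ disjoint $j$-tuples of the $f_i$, and these events are independent. In both cases $\E\,Q_r\geq3-2(3/4)^s\geq1+\delta$.
\end{proof}

We do not have a matching upper bound in this range.

\begin{open}
Does $k(n,\delta)$ grow as a power of $n$ for every fixed $\delta<2$?
\end{open}

\appendix

\section{Proof of Corollary~\ref{cor:dimension}}

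We use the familiar device of encoding a short list as the roots of a polynomial~\cite{AFR85}. Take $C$ in Theorem~\ref{thm:main} to be an integer, let $\ell=\lceil C\Lambda\rceil$, and number the tags by positive integers.

In the first of the two tagged relations, list the tags of $v$ as $s_1(v),\ldots,s_C(v)$, padding with zeros. Define
$$ P_j(u,v)=\prod_{s\in S_{out}(u)}(s-s_j(v)), \qquad 1\leq j\leq C. $$
This is a polynomial of degree at most $\ell$ in $s_j(v)$, with coefficients depending on $u$. So the matrix $P_j$ has rank at most $\ell+1$. Define $P_{C+1},\ldots,P_{2C}$ from the second relation, with the roles of the two sides exchanged.

The entrywise product $P$ of these $2C$ matrices has integer entries and rank at most $(\ell+1)^{2C}$, and it vanishes exactly on $E$. Hence the matrix with entries $1-2P(u,v)^2$ is positive on edges and negative on non-edges, and has rank at most $1+(\ell+1)^{4C}$. This bounds the sign rank. Factor the matrix and normalize the resulting vectors, which are nonzero, to unit length. This gives a distance embedding into the unit sphere with threshold $\sqrt2$.

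For the norm bound, let $M_j$ be the indicator matrix of the zeros of $P_j$. Each entry is the dot product of a coordinate vector with the indicator vector of a set of size at most $\ell$, so $\gamma_2(M_j)\leq\sqrt\ell$. Entrywise, the adjacency matrix is $M=1-\prod_j(1-M_j)$. Since $\gamma_2$ is subadditive, and submultiplicative under entrywise products, $\gamma_2(M)\leq1+(1+\sqrt\ell)^{2C}$. \qed

\end{document}
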